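\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\title{A short proof of LP secrecy rates\\
over acyclic erasure networks\\
with feedback and one wiretapped edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadopoulos, Czap and Fragouli gave a linear program (LP) whose value is a
strongly secure message rate for any acyclic network of erasure channels with
public feedback, when one unknown edge is wiretapped. We give a short,
self-contained proof of this theorem, for every fixed packet size. With random
linear maps in place of MDS codes, secrecy reduces to bounding the probability
that the destination and the eavesdropper receive only zeros while the key is
created. A union bound over cuts gives this bound. The same argument covers
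their LP with link-by-link keys and, with a corrected constraint, their LP for
several wiretapped edges.
\end{abstract}

\section{Introduction}
Alice has a message for Bob, whom she reaches through a directed acyclic network
of packet erasure channels. Every reception is publicly acknowledged, and only
Alice can generate randomness. An eavesdropper, Eve, listens to one unknown
edge, through an independent erasure channel of her own.

For this setting, Papadopoulos, Czap and Fragouli~\cite{pcf} formulate an LP,
called Algo~1, which divides each edge between creating an end-to-end key and
sending the encrypted message. Their main result is that the value of the LP is
an achievable secret message rate. The difficulty is that relays code the key
packets. Eve therefore knows linear combinations rather than a subset of Bob's
packets, and she also holds packets that no legitimate node received.

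We prove the theorem without tracking what Eve knows. For a random linear code,
it suffices to bound the probability that all key packets of Bob and Eve are
zero. In that event, the nodes holding only zeros form a cut, and every packet
delivered across the cut must have vanished by chance. The constraints of the
LP say that there are enough such packets. The only probabilistic result we
quote is Hoeffding's inequality.

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:model}
fixes the model. Section~\ref{sec:algo} contains the theorem and its whole
proof, and Section~\ref{sec:eval} compares that proof with the original. The
Appendix proves the extensions.

\section{Related Work}\label{sec:related}
For lossless networks, secure network coding is due to Cai and
Yeung~\cite{cy}; Cui, Ho and Kliewer~\cite{chk} obtain achievable rates from
flow LPs, using linear codes over large fields. For erasure channels with
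feedback, the strategy of first creating a key and then retransmitting each
encrypted packet until it arrives comes from~\cite{itw11}, and was carried to
networks in~\cite{itw13,allerton}. The combination of retransmitted and coded
key packets, with the expansion factor used below, comes from~\cite{line}. We
take this structure and the LPs from~\cite{pcf}, which also suggests random
mixing at the relays for one of its variants. We know of no other proof of the
theorem than the one given there.

Our tools are classical. The union bound over cuts is the argument of Ahlswede,
Cai, Li and Yeung~\cite{acly} (see also~\cite{adt}), applied to random linear
network codes~\cite{ho}. The first step of Lemma~\ref{lem} is a linear form of
privacy amplification by universal hashing~\cite{bbcm}, which is combined with
network coding in~\cite{mh}. Perron~\cite{perron} builds on~\cite{adt} to obtain
secrecy rates for wireless networks. Our contribution is to show that these
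tools, together with the identity~\eqref{eq:x}, give the rates of~\cite{pcf}
directly.

\section{System Model and Notation}\label{sec:model}
The network is a directed acyclic graph $G=(\mathcal V,\mathcal E)$, possibly
with parallel edges. Alice is node $s$, Bob is node $d$, and the other nodes are
\emph{relays}. The edges entering and leaving $u$ form the sets $I_u$ and $O_u$.
A packet is an element of $\F_q^L$, which we identify with the field $\F$ of
size $Q=q^L$. Logarithms are to base $Q$.

In each time slot, edge $g=(u,v)$ carries one packet. It is erased for $v$ with
probability $\delta_g\in[0,1)$, and for an Eve on $g$ with probability
$\delta_{gE}\in[0,1]$. Erasures are independent of each other and of the past
and present inputs. After each slot, everyone, including Eve, learns which
legitimate receptions succeeded. Over $N$ slots, we write $S^N$ for this
feedback and $Z_g^N$ for Eve's outputs on~$g$.

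Alice's transmissions depend on the message, her unlimited private randomness
and past feedback. A relay's transmissions are deterministic functions of its
past receptions and past feedback. Bob decodes from his own receptions.

\noindent{\bf Definition.} A rate $R$ is \emph{achievable} if, for every
$\epsilon>0$ and all large $N$, some code conveys a uniform message $W$ with
$H(W)\ge N(R-\epsilon)$ to Bob, with error probability below $\epsilon$ and
\[
I(W;Z_g^NS^N)<\epsilon\quad\text{for every }g\in\mathcal E .
\]

A \emph{cut} is a set $B$ of nodes with $d\in B$ and $s\notin B$. An edge
\emph{enters} a set of nodes if its head is in the set and its tail is not.

\section{End-to-End Encryption Algorithm}\label{sec:algo}

\subsection{The Algo 1 LP and the Scheme}
Each edge has nonnegative variables $m_g,r_g,k_g,s_g$. We abbreviate
\begin{gather*}
p_g=\frac{1-\delta_{gE}}{1-\delta_g\delta_{gE}},\quad
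t_g=\frac{k_g}{1-\delta_g\delta_{gE}},\quad
\sigma=\sum_{e\in I_d}s_e,\\
E_g=p_gr_g+(1-\delta_g)(1-\delta_{gE})t_g .
\end{gather*}
{\bf Algo 1.} Maximize $R=\sum_{e\in I_d}m_e$ subject to the following, for all
relays $u$ and edges $g$:
\begin{align}
\sum_{e\in I_u}m_e&=\sum_{e\in O_u}m_e,\label{eq:msg}\\
\sum_{e\in I_u}s_e&\ge\sum_{e\in O_u}(k_e+r_e),\label{eq:key}\\
s_g&=r_g+(1-\delta_g)t_g,\label{eq:s}\\
1&\ge t_g+\frac{r_g+m_g}{1-\delta_g},\label{eq:time}\\
p_gm_g&\le\sigma-E_g.\label{eq:sec}
\end{align}
In~\cite{pcf}, \eqref{eq:key} is an equality; the inequality is all we need.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with Eve on any one edge, the rate $R$
of every feasible point of Algo~1 is achievable. It is achieved by a linear
scheme that uses only an end-to-end key and $O(N^2)$ field operations.
\end{theorem}

Fix a feasible point with $R>0$ and a topological order. By~\eqref{eq:msg}, $s$
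precedes $d$. By \eqref{eq:msg} and~\eqref{eq:key}, nodes before $s$ send
nothing and nodes after $d$ receive no message flow. Deleting both kinds
preserves feasibility, so we take $s$ to be first and $d$ last.

Fix $\eta\in(0,1)$ and let $n$ be large. One \emph{block} of the scheme has two
phases. As usual, ARQ means repeating a packet until it is acknowledged.

\paragraph*{Key creation}
Edge $g$ carries $\lfloor nr_g\rfloor$ key packets by ARQ, and
$\lfloor nt_g\rfloor$ further key packets once each. Alice's key packets are
independent and uniform, and form a vector $U$. For $u\ne s$, the vector $K_u$
lists the key packets sent to $u$, with zeros in place of those that did not
arrive. Every key packet sent by a relay $u$ is a linear combination of the
entries of $K_u$.

\paragraph*{Message sending}
Decompose the flow $m$ into paths from $s$ to $d$, and give a path of flow $f$
exactly $\lfloor(1-\eta)nf\rfloor$ message packets. These
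$(1-\eta)nR-O(1)$ packets form the vector $W$. Alice computes $K_d$ from $U$ and
the feedback. She sends the entries of
\[
W+TK_d
\]
along their paths by ARQ, where $T$ is a matrix. Bob subtracts $TK_d$.

\paragraph*{Coefficients}
The relays' coefficients and the entries of $T$ are drawn independently and
uniformly from $\F$. They are public, and will be fixed at the end of the proof.

\paragraph*{Time-sharing}
An ARQ batch of $j$ packets is allotted
$\lceil j/(1-\delta_g)+n^{2/3}\rceil$ slots. Spare slots carry zeros, and
packets that miss the deadline are read as zeros. By~\eqref{eq:time}, a block
uses at most $n'=\lceil n+2n^{2/3}+2\rceil$ slots of each edge.

\subsection{Discussion}
\paragraph*{What the LP counts}
We count each packet once, however often it is repeated. Eve receives an ARQ
packet with probability
$\sum_{i\ge0}(\delta_g\delta_{gE})^i(1-\delta_{gE})=p_g$. So on $g=(u,v)$, key
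packets reach $v$ at rate $s_g$, both $v$ and Eve at rate $E_g$, and Eve alone
at rate $x_g=\delta_g(1-\delta_{gE})t_g$. Since
$1-\delta_g\delta_{gE}=(1-\delta_g)+\delta_g(1-\delta_{gE})$,
\begin{equation}\label{eq:x}
k_g+r_g=s_g+x_g .
\end{equation}

\paragraph*{Why the packets that reach Eve alone are paid for}
Let $s(B)$ be the sum of $s_e$ over the edges entering $B$. For a cut $B$,
add~\eqref{eq:key} over the relays in $B$, use~\eqref{eq:x}, and add $\sigma$ to
both sides. The terms $s_e$ of edges inside $B$ cancel, and we obtain
\begin{equation}\label{eq:cut}
s(B)\ \ge\ \sigma+\sum_{u\in B}\sum_{e\in O_u}x_e .
\end{equation}
Thus a cut containing the tail of $g$ has a surplus of $x_g$.

\subsection{Analysis}
\paragraph*{Typical erasures}
A \emph{pattern} is a possible outcome of all erasures, including Eve's on
every edge. Call a block's pattern \emph{typical} if all ARQ batches finish in
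time and, on each edge $g=(u,v)$,
\begin{itemize}
\item the numbers of key packets reaching $v$, both $v$ and Eve, and Eve alone
are within $n^{2/3}$ of $ns_g$, $nE_g$ and $nx_g$;
\item at most $(1-\eta)np_gm_g+n^{2/3}$ message packets reach Eve.
\end{itemize}
Without deadlines, each of these counts is a sum of $O(n)$ independent
indicators. So is the number of successful slots among those allotted to a
batch. By Hoeffding's inequality~\cite{hoeffding}, a sum of $j$ independent
indicators deviates from its mean by $a$ or more with probability at most
$2e^{-2a^2/j}$. Hence the pattern is typical except with probability
$e^{-\Omega(n^{1/3})}$.

\paragraph*{Why the scheme is secure}
For fixed pattern and coefficients, say that edge $g$ \emph{leaks} if the
distribution of Eve's outputs on $g$ depends on the value of $W$.

\begin{lemma}\label{lem}
Uniformly over typical patterns, each edge $g$ leaks with probability at most
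$e^{-\Omega(n)}$ over the choice of coefficients.
\end{lemma}

\begin{IEEEproof}
If $p_gm_g=0$, Eve receives no message packet and nothing leaks, so assume
$p_gm_g>0$. Let $K_E\in\F^z$ list the key packets she receives. Let $W'$ and
$T'$ be the $b$ rows of $W$ and $T$ that belong to the message packets she
receives. Her outputs are a function of $(K_E,\;W'+T'K_d)$.

\emph{Step 1: reduce to the all-zero event.}
Fix the relays' coefficients, so that $K_d$ and $K_E$ are linear in $U$. Given
$K_E$, the vector $K_d$ is uniform on a coset of the subspace
$C=\{K_d(U):K_E(U)=0\}$. If $T'C=\F^b$, the pad $T'K_d$ is uniform given $K_E$,
and nothing leaks. Otherwise $\lambda T'$ annihilates $C$ for some nonzero row
vector $\lambda\in\F^b$. For each such $\lambda$, the vector $\lambda T'$ is
uniform, so it annihilates $C$ with probability
\[
\frac1{|C|}=\Pr_U\{K_d=0\mid K_E=0\}\le Q^z\Pr_U\{K_d=0,K_E=0\}.
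\]
Here we used that a linear map into $\F^z$ vanishes with probability at least
$Q^{-z}$. Summing over $\lambda$ and averaging over the relays' coefficients,
\begin{equation}\label{eq:step1}
\Pr\{g\text{ leaks}\}\le Q^{b+z}\Pr\{K_d=0,K_E=0\}.
\end{equation}

\emph{Step 2: the nodes holding only zeros form a cut.}
Independent uniform linear combinations of a nonzero vector are independent
uniform packets. We may therefore simulate key creation as follows. Give every
key packet an independent uniform label in $\F$. In topological order, a relay
with $K_u=0$ sends zeros, and every other node sends its labels.

Suppose that $K_d=0$ and $K_E=0$. Then $B=\{u\ne s:K_u=0\}$ is a cut, and each
key packet sent from outside $B$ that reaches $B$ or Eve has label zero. This
set of packets is determined by $B$ and the pattern. If $\nu(B)$ is its size,
\begin{equation}\label{eq:step2}
\Pr\{K_d=0,K_E=0\}\le\sum_{\text{cuts }B}Q^{-\nu(B)} .
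\end{equation}

\emph{Step 3: count.}
Up to $O(n^{2/3})$, the number $\nu(B)$ is $ns(B)$ if the tail of $g$ is in
$B$, and $n(s(B)+x_g)$ if it is not. In both cases \eqref{eq:cut} gives
$\nu(B)\ge n(\sigma+x_g)-O(n^{2/3})$. Since $z=n(E_g+x_g)+O(n^{2/3})$, the
terms $x_g$ cancel:
\begin{align*}
b+z-\nu(B)&\le n\bigl((1-\eta)p_gm_g+E_g-\sigma\bigr)+O(n^{2/3})\\
&\le-\eta np_gm_g+O(n^{2/3}),
\end{align*}
by~\eqref{eq:sec}. There are at most $2^{|\mathcal V|}$ cuts, so
\eqref{eq:step1} and~\eqref{eq:step2} prove the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
To respect causality, pipeline $J$ blocks with the same coefficients and
independent vectors $U$. Let $h=|\mathcal V|$, and divide time into $J+2h$
frames of $n'$ slots. The $i$th node sends its key packets of block $j$ in frame
$j+i$, and its message packets in frame $j+i+h$. Given $N$, take the largest $n$
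that fits. The rate tends to $(1-\eta)RJ/(J+2h)$, which exceeds $R-\epsilon$
for suitable fixed $\eta$ and $J$.

Call the overall pattern $\Pi$ \emph{bad} if some block is atypical or has a
leaking edge. By Lemma~\ref{lem}, the probability of this, averaged over the
coefficients, is at most $\gamma=e^{-\Omega(n^{1/3})}$. Fix coefficients for
which it is at most $\gamma$. If $\Pi$ is not bad, Bob decodes correctly, and
the distribution of Eve's outputs does not depend on the overall message $W$.
As $\Pi$ determines $S^N$ and is independent of $W$,
\[
I(W;Z_g^NS^N)\le I(W;Z_g^N\mid\Pi)\le\gamma H(W)\to0 .
\]
All coding consists of $O(1)$ matrix--vector products of dimension $O(N)$.
\end{IEEEproof}

By Markov's inequality, randomly drawn coefficients satisfy these bounds with
$\sqrt\gamma$ in place of $\gamma$, except with probability $\sqrt\gamma$. So
the code can also be constructed in randomized polynomial time.

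\subsection{Extensions}
\paragraph*{Link-by-link keys}
Two refinements of Algo~1 appear in~\cite{pcf}. Algo~2 adds link-by-link keys
and has a variable for every path. Algo~3 sharpens the estimate $E_g$. One
statement covers both. Let $F_g$ be the maximum flow from $s$ to $d$ when $g$ is
deleted and every other edge $e$ has capacity $s_e$.

\begin{theorem}\label{thm:link}
With Eve on any one edge, $R$ remains achievable if \eqref{eq:sec} is replaced
by
\begin{equation}\label{eq:link}
p_gm_g\le s_g-E_g+F_g .
\end{equation}
A link key is needed only on edges with $p_gm_g>\sigma$. In particular, the
values of Algo~2 and Algo~3 are achievable, the latter with only an end-to-end
key.
\end{theorem}

Introducing one flow for each $g$ turns \eqref{eq:msg}--\eqref{eq:time}
and~\eqref{eq:link} into an LP of polynomial size.

\paragraph*{Several wiretapped edges}
Suppose that Eve observes an unknown edge set $A$ from a given family, and
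replace $Z_g^N$ by $(Z_g^N)_{g\in A}$ in the Definition.

\begin{theorem}\label{thm:multi}
The rate $R$ is achievable against this Eve if \eqref{eq:sec} is replaced by
$\sum_{g\in A}(p_gm_g+E_g)\le\sigma$ for every $A$ in the family.
\end{theorem}

Algo~4, as printed in~\cite{pcf}, asks only that
$p_gm_g+\sum_{e\in A}E_e\le\sigma$ for each $g\in A$. This is too weak. Take
three parallel edges with $\delta_g=\delta_{gE}=0$, any two of which may be
wiretapped. The point $m_g=r_g=1/2$, $k_g=0$ satisfies that condition and has
$R=3/2$, but the secret message capacity is~$1$~\cite{cy}.

We do not treat the multicast or multi-source extensions of~\cite{pcf}, or its
comparisons with outer bounds.

\section{Evaluation of the Proof}\label{sec:eval}
In~\cite{pcf}, security is justified in two ways. The first cites
\cite[Theorems 10 and 11]{line}, which rest in turn on lemmas of~\cite{itw13},
together with \cite[Lemma 4]{group}. The second, in its appendix, counts Bob's
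secret packets and invokes the MDS property of the encryption matrix. We compare
with both.

\noindent$\bullet$ \emph{No intermediate secrecy statements are needed.}
We never show that the packets of a relay are independent, or that Eve's extra
packets are independent of Bob's, and we extract no secret key. The LP's key
constraints enter only through the sum~\eqref{eq:cut}. ARQ packets and coded
packets are handled by the same argument.

\noindent$\bullet$ \emph{No compatibility between matrices has to be arranged.}
A complete proof by MDS codes needs this further step. Consider a two-hop line
with $\delta_1=\delta_2=0$, $\delta_{1E}=1/2$, $\delta_{2E}=1$, and the feasible
point $r_1=k_2=m_1=m_2=1/2$, $k_1=r_2=0$. The relay applies a square MDS matrix
$M$, and $M^{-1}$ is also MDS. If it is used for encryption, the pad is $U$
itself, and Eve reads about a quarter of the message on the first edge.

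\noindent$\bullet$ \emph{No large field is needed.}
MDS codes of growing length and fixed rate in $(0,1)$ require growing alphabets.
Lemma~\ref{lem} holds even when packets are single bits.

\begin{thebibliography}{15}
\bibitem{pcf} A.~Papadopoulos, L.~Czap, and C.~Fragouli, ``LP formulations for
secrecy over erasure networks with feedback,'' arXiv:1504.06593, 2015.
\bibitem{cy} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap
network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.
\bibitem{chk} T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with
nonuniform or restricted wiretap sets,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~1, 2013.
\bibitem{itw11} L.~Czap, V.~M. Prabhakaran, C.~Fragouli, and S.~Diggavi,
``Secret message capacity of erasure broadcast channels with feedback,'' in
\emph{IEEE Information Theory Workshop}, 2011.
\bibitem{itw13} L.~Czap, V.~M. Prabhakaran, S.~Diggavi, and C.~Fragouli,
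``Exploiting common randomness: A resource for network secrecy,'' in
\emph{IEEE Information Theory Workshop}, 2013.
\bibitem{allerton} L.~Czap, V.~M. Prabhakaran, S.~Diggavi, and C.~Fragouli,
``Secure network coding with erasures and feedback,'' in \emph{Allerton
Conference}, 2013.
\bibitem{line} A.~Papadopoulos, L.~Czap, and C.~Fragouli, ``Secret message
capacity of a line network,'' arXiv:1407.1922, 2014.
\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network
information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.
\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless
network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~4, 2011.
\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi,
and B.~Leong, ``A random linear network coding approach to multicast,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.
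\bibitem{bbcm} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer,
``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~6, 1995.
\bibitem{mh} R.~Matsumoto and M.~Hayashi, ``Secure multiplex network coding,''
arXiv:1102.3002, 2011.
\bibitem{perron} E.~Perron, ``Information-theoretic secrecy for wireless
networks,'' Ph.D. thesis no.~4476, EPFL, 2009.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{group} M.~Jafari Siavoshani, S.~Diggavi, C.~Fragouli, U.~K. Pulleti,
and K.~Argyraki, ``Group secret key generation over broadcast erasure
channels,'' in \emph{Asilomar Conference}, 2010.
\end{thebibliography}

\section{Appendix}
Nothing here is needed for Theorem~\ref{thm:main}. For each extension we reprove
Lemma~\ref{lem}; the rest of the argument is unchanged. Deleting the nodes
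before $s$ and after $d$ preserves $F_g$ and all the constraints used below.

\subsection{Security with link-by-link keys}
Let $K_g$ be the part of $K_v$ that belongs to the edge $g=(u,v)$. Node $u$
knows it from the feedback. It adds $T_gK_g$ to the message packets on $g$, with
$T_g$ an independent uniform matrix, and $v$ subtracts it.

Steps 1 and 2 apply with $(K_d,K_g)$ in place of $K_d$. If $u\notin B$, the
count $\nu(B)$ now also includes the key packets delivered on $g$. In view
of~\eqref{eq:link}, Step~3 goes through once we show that
\begin{equation}\label{eq:need}
\nu(B)\ge n(s_g+x_g+F_g)-O(n^{2/3}).
\end{equation}
If $u\notin B$, edge $g$ contributes rate $s_g+x_g$, and the other edges
entering $B$ contribute at least $F_g$.

If $u\in B$, let $B_1$ consist of the nodes of $B$ up to and including $u$ in
the topological order, and let $B_2=B\setminus B_1$. Then $B_2$ is a cut, $g$
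leaves $B_1$, and no edge goes from $B_2$ to $B_1$. Adding~\eqref{eq:key} over
$B_1$ gives
\[
s(B_1)\ge s_g+x_g+\sum_{e\ne g\text{ from }B_1\text{ to }B_2}s_e .
\]
Add to both sides the values $s_e$ of the edges from outside $B$ to $B_2$. The
left side becomes $s(B)$. The sum on the right then covers all edges other than
$g$ that enter $B_2$, so it is at least $F_g$. This proves~\eqref{eq:need}.

The link key affected the count only when $u,v\notin B$. Without it, such a cut
still has $\nu(B)\ge z+n\sigma-O(n^{2/3})$ by~\eqref{eq:cut}. This suffices when
$p_gm_g\le\sigma$.

\subsection{Algo 2 and Algo 3}
Both LPs imply \eqref{eq:msg}--\eqref{eq:time}. To finish the proof of
Theorem~\ref{thm:link}, we check that they imply~\eqref{eq:link}.

Algo~2 puts nonnegative weights on the paths that start at $s$, with total
weight $s_e$ through each edge $e$. Its security constraint is
\[
p_gm_g\le(1-p_g)(k_g+r_g)+w_g,
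\]
where $w_g$ is the weight of the paths to $d$ that avoid $g$. These paths form a
flow, so $w_g\le F_g$. Also $(1-p_g)(k_g+r_g)=s_g-E_g$, which
gives~\eqref{eq:link}.

Algo~3 has, for each $g$, variables $0\le s_{ge}\le s_e$ with $s_{gg}=s_g$. Its
constraint at a relay $u$ says that $f_e=s_e-s_{ge}$ satisfies
$\sum_{I_u}f_e\ge\sum_{O_u}f_e$. Its security constraint is
$p_gm_g\le\sigma-\phi(y)$, where $y=\sum_{e\in I_d}s_{ge}$,
$\kappa=(1-\delta_g)t_g$ and
\[
\phi(y)=p_g\max\{y-\kappa,0\}+(1-\delta_{gE})\min\{y,\kappa\}.
\]
Since $\phi\ge0$, we have $p_gm_g\le\sigma$.

Adding the relay constraints shows that $f$ totals at least $\sigma-y$ on the
edges entering any cut. As $f_g=0$ and $f_e\le s_e$, the max-flow min-cut
theorem gives $F_g\ge\sigma-y$. By~\eqref{eq:cut} it also gives
$F_g\ge\sigma-s_g$. Put $y'=\min\{y,s_g\}$. The function $\phi$ has slopes in
$[0,1]$ and $\phi(s_g)=E_g$, so $\phi(y)\ge E_g-(s_g-y')$. Therefore
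\[
p_gm_g\le\sigma-y'+s_g-E_g\le F_g+s_g-E_g .
\]

\subsection{Eve on several edges}
To prove Theorem~\ref{thm:multi}, let $K_E$, $z$ and $b$ refer to all edges of
$A$ together, counting each message packet once. Put $\mu=\sum_{g\in A}p_gm_g$.
If $\mu=0$, nothing leaks. Otherwise Steps 1 and 2 are unchanged. For each
$g\in A$, the term $x_g$ is supplied by~\eqref{eq:cut} if the tail of $g$ is in
$B$, and by the packets that reach Eve alone if it is not. So, up to
$O(n^{2/3})$,
\[
\nu(B)\ge n\Bigl(\sigma+\sum_{g\in A}x_g\Bigr),\qquad
z=n\sum_{g\in A}(E_g+x_g),
\]
and $b\le(1-\eta)n\mu$. The hypothesis now gives
$b+z-\nu(B)\le-\eta n\mu+O(n^{2/3})$, as Step~3 requires.

\end{document}
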